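# Data-driven MPC for non-linear systems: sharp closed-loop guarantees from offline data

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-driven Model Predictive Control (MPC) replaces an online optimization by a neural network fitted to an offline simulation. A small regression error does not by itself imply a small closed-loop error, and the existing analysis of noise injection needs a smoothness that constrained MPC laws and ReLU networks lack. This paper restores the implication for every Lipschitz network, provided the MPC loop is incrementally stable and the simulation is dithered at all dyadic amplitudes down to the target accuracy $\varepsilon$. With random set-points and a sufficiently small regression error, the closed-loop mean squared error is at most $\varepsilon^2$ plus $C\log(1/\varepsilon)$ times the regression error. The constant $C$ depends on neither the duration nor the state dimension. No distribution of training data avoids the logarithm in general, and $C$ is optimal to leading order in its exponent. Finally, one dithered simulation yields a ReLU network that stays within $\varepsilon$ of the MPC for all set-point sequences and all times. Lower bounds that also cover interactive methods show that the length of this simulation is nearly optimal.

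## Contents

1. Introduction
2. Model Predictive Control
   - 2.1 Data-driven MPC
   - 2.2 Toy Example - Two-step Delay
3. Closed-loop guarantees for Lipschitz neural networks
   - 3.1 Notation
   - 3.2 Preliminaries
   - 3.3 From Regression Error to Closed-loop Error
   - 3.4 Learning from a Single Simulation
   - 3.5 Optimality Results
4. Conclusion

## 1 Introduction

Model Predictive Control handles non-linear dynamics and hard constraints by solving an optimization problem at every time step. When this is too slow, a common remedy is to simulate the controller offline and fit a neural network to the recorded commands.

Martin Xavier, Chamoin and Fribourg [11] follow this approach for the Van der Pol oscillator. They run one MPC simulation with random set-points, each held for 20 steps, and train a small ReLU network with a saturated output. Their analysis concerns the level at which the training error settles. A guarantee for the controller needs a further step, because each error of the network moves the plant toward states that may be absent from the data.

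In the MPC literature, this step is usually taken by approximating the control law uniformly on a region of the state space [2, 10], or by validating closed-loop trajectories of the trained network [7]. Covering a region has a cost exponential in the state dimension. Tagliabue and How [18] sample the tube of a robust MPC instead. Interactive methods query the expert again along the trajectories of the learner [1, 15].

Purely offline guarantees have been studied in imitation learning. Foster et al. [6] obtain horizon-independent bounds from the logarithmic loss, but these do not apply to deterministic continuous commands reproduced with a small error. For such commands, Simchowitz et al. [16] prove that errors can be amplified exponentially in the duration, even for stable systems. Matching derivatives of the expert prevents this [14], which has motivated smoothing the MPC itself [13].

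The closest result is due to Zhang et al. [19], who analyze the noise injection of Laskey et al. [9]. For a smooth plant, expert and learner, they show that a mixture of clean and noisy runs bounds the closed-loop error by the regression error times a factor linear in the duration. Under an additional moment condition, this factor moves to a higher-order term. Smoothness excludes both constrained MPC laws and ReLU networks.

This paper treats the Lipschitz case. Let $m$ be the number of inputs, $\tau$ the time constant of the MPC loop, and $K$ its gain multiplied by a Lipschitz bound on the network error.

- Dither at all dyadic amplitudes down to $\varepsilon$ limits the amplification of the mean squared error to
$$\log(1/\varepsilon)\,\exp\!\big((\tfrac12+o(1))\,m\tau\ln^2K\big),\qquad K\to\infty .$$
No regularity of the plant is needed beyond stability of the MPC loop. With random set-points, the bound holds for arbitrarily long durations (Theorem 1 and Corollary 1).
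- No training distribution does better over this class of systems (Theorem 3). With a single noise amplitude, the amplification can again be exponential in the duration.
- One simulation gives a network with a worst-case guarantee for all times, including recovery from disturbances (Theorem 2). Its length does not depend on the state dimension and is nearly optimal even among interactive procedures (Theorem 4).

Several ingredients are borrowed. Treating the network error as an input disturbance is standard [7, 14], and training at geometrically spaced noise levels is familiar from generative modeling [17]. The covering estimates rest on fading memory [5] and on the classical entropy of a weighted cube [8]. The main new step is to charge the closed-loop error to the times at which the network error exceeds its discounted past. At such a time, dither of the matching amplitude approximately reproduces the state with a probability bounded below independently of that amplitude.

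Section 2 describes the setting and shows how undithered data can fail. Section 3 contains the guarantees and the lower bounds, and Section 4 concludes.

## 2 Model Predictive Control

We consider a discrete-time plant
$$x_{t+1}=f(x_t,u_t,r_t),\tag{1}$$
with state $x_t\in\mathbb R^d$, command $u_t\in\mathbb R^m$ and reference $r_t\in\mathbb R^q$. The state includes whatever the controller stores, such as the previous command. Any actuator saturation is part of $f$. The MPC applies the first command of an optimal sequence, which defines a feedback law $\kappa(x,r)\in[-1,1]^m$.

### 2.1 Data-driven MPC

Data-driven MPC replaces $\kappa$ by a network $\pi$. We write $e=\pi-\kappa$ for its error. For a common initial state and reference, $x_t^*$ denotes the trajectory under $\kappa$ and $x_t$ the trajectory under $\pi$.

Let $\mathcal R_T$ be the set of references with values in $[-1,1]^q$ that are constant on each block $\{bT,\dots,bT+T-1\}$. The integer $T$ is the dwell time, and the value on a block is its set-point. By *random set-points* we mean independent uniform ones. This models the protocol of [11], where $m=q=1$ and $T=20$.

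### 2.2 Toy Example - Two-step Delay

The following example adapts the mechanism of [16] to this protocol and to the architecture of [11]. Take the plant $x^{(1)}_{t+1}=x^{(2)}_t$, $x^{(2)}_{t+1}=u_t$, started at rest. The MPC that minimizes the squared tracking error of $x^{(1)}$, with horizon at least 3 and $|u|\le1$, is $\kappa(x,r)=r$.

Write $\operatorname{sat}$ for the Hardtanh function and $y_+=\max(y,0)$. For $0<\eta<1$, let
$$\pi(x,r)=\operatorname{sat}\Big(r+\eta+4\big[(x^{(2)}-r)_++(x^{(1)}-x^{(2)})_+-(x^{(1)}-r)_+\big]\Big).$$
Since $r=(r+1)_+-1$ on $[-1,1]$, this network has four hidden neurons.

If $T\ge2$, every sample of every MPC simulation satisfies $x^{(1)}=x^{(2)}$ or $x^{(2)}=r$. The bracket vanishes in both cases, so the error is at most $\eta$ on all training and test data.

In closed loop with $r=0$, however, $u_0=\eta$. Until saturation occurs, induction gives
$$u_t=\operatorname{sat}\big(\eta+4(u_{t-1}-u_{t-2})\big)\ge\min(1,2u_{t-1}).$$
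For $\eta=10^{-5}$, the tracking error reaches 1 within one block of 20 steps. More data of the same kind would not reveal this defect.

## 3 Closed-loop guarantees for Lipschitz neural networks

We first fix the notation and assumptions (Subsections 3.1 and 3.2). We then prove the mean-square guarantee (Subsection 3.3), the worst-case guarantee (Subsection 3.4) and the lower bounds (Subsection 3.5).

### 3.1 Notation

The maximum norm on $\mathbb R^m$ and $\mathbb R^q$ is $|\cdot|$, while $\|\cdot\|$ is any norm on $\mathbb R^d$. For $z=(x,r)$ and $z'=(x',r')$, let
$$\operatorname{dist}(z,z')=\max(\|x-x'\|,|r-r'|).$$
All maps are measurable, and signals are extended by zero to negative times.

If $g$ is $L$-Lipschitz on a finite set $Z$, with values in $[-1,1]^m$, then the coordinatewise formula
$$z\mapsto\operatorname{sat}\Big(\min_{z'\in Z}\big[g(z')+L\operatorname{dist}(z,z')\big]\Big)\tag{2}$$
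is an $L$-Lipschitz extension of $g$ [12].

For $0<\lambda<1$ and $y>0$, define
$$\tau=\frac1{\ln(1/\lambda)},\qquad \Psi_\lambda(y)=\prod_{i\ge0}\max(1,y\lambda^i).$$
Comparing $\sum_i(\ln y-i/\tau)_+$ with an integral gives
$$\tfrac\tau2\ln^2y\le\ln\Psi_\lambda(y)\le\tfrac\tau2\ln^2y+\ln y\qquad(y\ge1).\tag{3}$$

### 3.2 Preliminaries

A *scenario* consists of an initial state and a reference. It may be random, with any law. Given a scenario and a sequence $w=(w_t)$, called the dither, define
$$x^w_{t+1}=f\big(x^w_t,\kappa(x^w_t,r_t)+w_t,r_t\big),\qquad x_0^w=x_0,\qquad z_t^w=(x_t^w,r_t).$$
Zero dither gives $x^*$. The trajectory of the network is the one whose dither is its own error sequence $e_t=e(x_t,r_t)$.

**Assumption 1.** *The maps $\kappa$ and $\pi$ take values in $[-1,1]^m$ and are $L$-Lipschitz with respect to $\operatorname{dist}$.*

**Assumption 2.** *There are $G\ge1$, $\lambda\in(0,1)$ and $\sigma_0\in(0,4]$ such that, for every scenario, every $t\ge1$ and all dithers $w,w'$ bounded by $\sigma_0$,*
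$$\|x_t^w-x_t^{w'}\|\le G\max_{k<t}\lambda^{t-1-k}|w_k-w'_k|.$$

Assumption 2 is a local form of the exponential incremental stability used in [16, 19]. A bound $C\sum_{k<t}\rho^{t-1-k}|w_k-w'_k|$ with $C\ge1$ and $0<\rho<1$ implies it, with $\lambda=\sqrt\rho$ and $G=C/(1-\sqrt\rho)$. No stability of the network loop is assumed.

Set
$$K=\max(1,2LG),\qquad \ell=\lceil\tau\ln(24K)\rceil,\qquad\gamma=2^{-1/\ell}.$$
Then $\lambda^\ell\le1/(24K)$, $\lambda\le\gamma$, $\gamma\ge\frac12$ and $1-\gamma\ge1/(2\ell)$. Since $e$ is $2L$-Lipschitz,
$$\operatorname{dist}(z,z')\le\frac{G\sigma}{8K}\quad\Longrightarrow\quad|e(z)-e(z')|\le\frac\sigma8.\tag{4}$$

For $0<\sigma\le\sigma_0$, a dither $v$ is called *$\sigma$-tame at time $k$* if
$$|v_{k-1-i}|\le\min\big(\sigma_0,\tfrac12\gamma^{-i-1}\sigma\big)\qquad\text{for all }i\ge0.$$
Throughout, $W_0,W_1,\dots$ are independent and uniform on $[-1,1]^m$, and independent of the scenario.

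**Lemma 1.** *Under Assumptions 1 and 2, fix a scenario and let $v$ be $\sigma$-tame at time $k$.*

*(a) For $i<\ell$, we have $|v_{k-1-i}|\le\sigma$. For $i\ge\ell$ and any $|y|\le\sigma$, we have $\lambda^i|v_{k-1-i}-y|\le\sigma/(8K)$.*

*(b) If $|e(z_k^v)|>\sigma/4$, then*
$$\mathbb P_W\big(|e(z_k^{\sigma W})|>\sigma/8\big)\ge\Psi_\lambda(16K)^{-m}.$$

*Proof.* The first claim of (a) follows from $\gamma^{-\ell}=2$. For $i\ge\ell$,
$$\lambda^i|v_{k-1-i}-y|\le\sigma\Big(\lambda^\ell+\frac{(\lambda/\gamma)^\ell}{2\gamma}\Big)\le3\sigma\lambda^\ell\le\frac\sigma{8K}.$$

For (b), consider the event that
$$\lambda^i|\sigma W_{k-1-i}-v_{k-1-i}|\le\frac{\sigma}{8K}\qquad\text{for all }i<\min(k,\ell).$$
A uniform variable on $[-\sigma,\sigma]$ falls within $h$ of a given point of that interval with probability at least $\min(1,h/(2\sigma))$. The event therefore has probability at least
$$\prod_{i<\ell}\min\Big(1,\frac1{16K\lambda^i}\Big)^m=\Psi_\lambda(16K)^{-m}.$$
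By (a), the inequality defining the event holds automatically for $\ell\le i<k$. On the event, Assumption 2 gives $\operatorname{dist}(z_k^{\sigma W},z_k^v)\le G\sigma/(8K)$, and (4) concludes. □

### 3.3 From Regression Error to Closed-loop Error

The closed-loop error over a duration $H$ is
$$\mathcal E_H(\pi)=\frac1H\sum_{t=1}^H\mathbb E\|x_t-x_t^*\|^2.$$

**Problem 1.** *Find a distribution of offline data, chosen before training, on which the regression error of every Lipschitz network controls $\mathcal E_H$. Determine the smallest possible amplification factor and the amount of data required.*

Fix an integer $J\ge0$ and the amplitudes $\sigma_j=2^{-j}\sigma_0$, for $0\le j\le J$. Let $\mu_j$ be the law of $z_t^{\sigma_jW}$, with $t$ uniform on $\{0,\dots,H-1\}$. The recorded label is the MPC command before the dither is added. Define
$$p_j=\mu_j\big(|e|>\sigma_j/8\big),\qquad R(\pi)=\frac1{J+1}\sum_{j=0}^J\int|e|^2\,d\mu_j .$$
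Thus $R(\pi)$ is the ordinary mean squared error on the pooled data. Let $\theta$ be the first time at which $|e_t|>\sigma_0/2$, with $\theta=\infty$ if there is none.

**Theorem 1.** *Under Assumptions 1 and 2, let $\Gamma=\Psi_\lambda(16K)^m$. For every $H\ge1$,*
$$\frac1H\sum_{t=1}^H\mathbb E\big[\|x_t-x_t^*\|^2\,\mathbb I\{t\le\theta\}\big]\le\ell G^2\Big(\frac{\sigma_J^2}8+\frac\Gamma2\sum_{j=0}^J\sigma_j^2p_j\Big),\tag{5}$$
*and $\mathbb P(\theta<H)\le H\Gamma p_0$. If $\theta=\infty$ almost surely, which is automatic when $\sigma_0=4$, then*
$$\mathcal E_H(\pi)\le\ell G^2\Big(\frac{\sigma_J^2}8+32\,\Gamma\,(J+1)\,R(\pi)\Big).\tag{6}$$

*Proof.* Call $k$ a *record time* if $\gamma^{k-i}|e_i|\le|e_k|$ for all $i<k$. Put
$$Y_k=|e_k|^2\,\mathbb I\{k\text{ is a record time and }k<\theta\}.$$
For $1\le t\le\theta$, Assumption 2 and $\lambda\le\gamma$ give
$$\|x_t-x_t^*\|\le G\max_{k<t}\gamma^{t-1-k}|e_k|.$$
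Any maximizing index is a record time. Hence
$$\sum_{t=1}^H\|x_t-x_t^*\|^2\,\mathbb I\{t\le\theta\}\le G^2\sum_{t=1}^H\sum_{k<t}\gamma^{2(t-1-k)}Y_k\le2\ell G^2\sum_{k<H}Y_k.\tag{7}$$

Let $A_{k,j}$ be the event that $k$ is a record time, $k<\theta$, and $\sigma_j/4<|e_k|\le\sigma_j/2$. These intervals cover $(\sigma_J/4,\sigma_0/2]$, so
$$\mathbb EY_k\le\frac{\sigma_J^2}{16}+\sum_{j=0}^J\frac{\sigma_j^2}4\,\mathbb P(A_{k,j}).\tag{8}$$

The event $A_{k,j}$ depends only on the scenario. On it, the error sequence is $\sigma_j$-tame at time $k$. Applying Lemma 1(b) conditionally on the scenario gives
$$\mathbb P(A_{k,j})\le\Gamma\,\mathbb P\big(|e(z_k^{\sigma_jW})|>\sigma_j/8\big).$$
The right-hand side averages to $\Gamma p_j$ over $k<H$. With (7) and (8), this proves (5).

On $\{\theta=k\}$, the error sequence is $\sigma_0$-tame at time $k$ and $|e_k|>\sigma_0/4$. The same application of Lemma 1(b), summed over $k<H$, gives $\mathbb P(\theta<H)\le H\Gamma p_0$.

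Finally, $|e|\le2$, so $\theta=\infty$ when $\sigma_0=4$. Markov's inequality gives $\sigma_j^2p_j\le64\int|e|^2d\mu_j$, and (6) follows. □

The first term of (6) is at most $\varepsilon^2$ for some $J=O(\log(G\ell/\varepsilon))$. By (3), the factor multiplying $R(\pi)$ is then the one announced in the introduction, for fixed $G$.

**Remark 1.** For underparameterized networks, $R(\pi)$ can be replaced by the training error. Consider ReLU networks of fixed depth with $P$ parameters, and $n$ independent samples from each $\mu_j$. The sets $\{|e|>\sigma_j/8\}$ form a class of VC dimension $O(P\ln P)$ [3]. By the relative deviation inequality [4, Theorem 5.1], with probability $1-\beta$ the empirical frequencies $\hat p_j$ satisfy
$$p_j\le2\hat p_j+O\Big(\frac{P\ln P\ln n+\ln((J+1)/\beta)}n\Big)$$
for all $j$ and all such networks. Markov's inequality bounds $\sum_j\sigma_j^2\hat p_j$ by $64(J+1)$ times the mean squared training error. Thus (5) applies to the final training error studied in [11], whichever algorithm produced it, once the data are dithered.

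**Remark 2.** In small dimension, one may instead query the MPC at a uniform point of the ball of radius $2G\sigma_j$ around $x_t^*$. A $\sigma_j$-tame dither keeps the state within $G\sigma_j$ of $x_t^*$. Comparing volumes in Lemma 1(b) then gives Theorem 1 with $\Gamma=(16K)^d$.

### 3.4 Learning from a Single Simulation

We now specialize to references in $\mathcal R_T$, and require the MPC loop to forget old set-points as well as old dither.

**Assumption 3.** *The initial state is fixed and satisfies $f(x_0,\kappa(x_0,0),0)=x_0$. For all $r,r'\in\mathcal R_T$ and all $w,w'$ bounded by $\sigma_0$, the corresponding trajectories satisfy*
$$\|x_t^{r,w}-x_t^{r',w'}\|\le G\max_{k<t}\lambda^{t-1-k}\max\big(|r_k-r'_k|,|w_k-w'_k|\big).$$

This implies Assumption 2 for these scenarios.

**Remark 3.** Assumption 3 allows saturated transients. Suppose the closed-loop map is $\Lambda$-Lipschitz in $(x,r,w)$, with $\Lambda\ge1$. Suppose also that, along all admissible trajectories, it is locally a $\rho$-contraction in $x$ at all but $T_0$ steps of each block. Over $i$ steps, the product of the local Lipschitz constants is at most $\rho^i(\Lambda/\rho)^{T_0(i/T+2)}$. This decays exponentially when $T$ is large enough. Since the admissible signals form a convex set, the local bound integrates to the inequality in Assumption 3.

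For $y\ge1$ and $0<\sigma\le\sigma_0$, define
$$N_T(y)=\big(y\,\Psi_{\lambda^T}(y)\big)^q,\qquad M(\sigma)=\Psi_\lambda(32K)^m\,N_T(32K/\sigma).$$
Let $D(\sigma)$ be the smallest multiple of $T$ that is at least $2T+\ell+\tau\ln(4/\sigma)$.

We next discretize the recent past. Put $\delta=\sigma/(8K)$. A grid of mesh $h$ divides each side of a cube into the smallest number of equal intervals of length at most $h$. The *$\sigma$-signature* of a pair $(r,v)$ at time $k$ consists of:

- the phase $k\bmod T$;
- the cell of the current set-point, in the grid of mesh $\delta$ on $[-1,1]^q$;
- for each $b\ge1$, the cell of the $b$-th previous set-point, with mesh $\delta\lambda^{-(b-1)T}$;
- for each $i<\ell$, the cell of $v_{k-1-i}$ in $[-\sigma,\sigma]^m$, with mesh $\delta\lambda^{-i}$.

By Lemma 1(a), it is defined whenever $v$ is $\sigma$-tame at time $k$.

**Lemma 2.** *Under Assumptions 1 and 3:*

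*(a) There are at most $M(\sigma)$ signatures of each phase.*

*(b) The signature at time $k$ depends only on the phase and on the signals during the $D(\sigma)$ steps ending with the block of $k$. If these steps carry random set-points and dither $\sigma W$, it is uniform among the signatures of its phase.*

*(c) Let $v$ be $\sigma$-tame at time $k$, and let $w$ be bounded by $\sigma$ before time $k'$. If $(r,v)$ at $k$ and $(r',w)$ at $k'$ have the same signature, then*
$$|e(z_k^{r,v})-e(z_{k'}^{r',w})|\le\sigma/8.$$

*Proof.* Part (a) follows by multiplying the numbers of intervals and using $\lceil y\rceil\le\max(1,2y)$.

For (b), the grid of the $b$-th previous set-point has more than one cell only if
$$(b-1)T<\tau\ln(16K/\sigma)\le\ell+\tau\ln(4/\sigma).$$
In that case $(b+1)T\le D(\sigma)$. Also $T+\ell\le D(\sigma)$. All relevant variables thus belong to the stated steps, where they are independent and uniform.

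For (c), the times differ by a multiple of $T$. Since $x_0$ is an equilibrium, we may prepend zero blocks and assume $k=k'$. If time $k-1-i$ lies in the $b$-th previous block, then $i\ge(b-1)T$. Hence $|r_k-r'_k|\le\delta$, and $\lambda^i|r_{k-1-i}-r'_{k-1-i}|\le\delta$ for all $i$. The same weighted bound holds for the dithers, by the signature when $i<\ell$ and by Lemma 1(a) otherwise. Assumption 3 and (4) conclude. □

The first consequence removes the stopping time from Theorem 1, under a condition that does not involve the duration.

**Corollary 1.** *Under Assumptions 1 and 3 with random set-points, suppose $H\ge2D(\sigma_0)$ and*
$$(J+1)R(\pi)<\frac{\sigma_0^2}{128\,T\,M(\sigma_0)}.$$
*Then $\theta=\infty$ for every reference in $\mathcal R_T$, and (6) holds.*

*Proof.* Suppose $\theta=k$ for some reference. The error sequence is then $\sigma_0$-tame at time $k$, and $|e_k|>\sigma_0/2$.

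At least $H/(2T)$ times in $[D(\sigma_0)-T,H)$ have the phase of $k$. At each of them, the run with dither $\sigma_0W$ has the same signature with probability at least $1/M(\sigma_0)$. When it does, its error exceeds $\sigma_0/8$ by Lemma 2(c). Hence $p_0\ge1/(2TM(\sigma_0))$. Since $(J+1)R(\pi)\ge\sigma_0^2p_0/64$, this contradicts the hypothesis. □

The second consequence concerns one finite simulation. Fix $\beta\in(0,1)$ and use random set-points throughout. The simulation goes through the stages $j=J,J-1,\dots,0$ without any reset. Stage $j$ uses the dither $\sigma_jW$ and consists of
$$n_j=\Big\lceil M(\sigma_j)\ln\frac{TM(\sigma_j)(J+1)}\beta\Big\rceil$$
segments of length $D(\sigma_J)$. In each stage, we keep one sample for each $\sigma_j$-signature that occurs.

**Theorem 2.** *Let $M=M(\sigma_J)$. The simulation has length at most*
$$4\,D(\sigma_J)\,M\ln\frac{TM(J+1)}\beta,$$
*and at most $2TM$ samples are kept. With probability at least $1-\beta$, the following holds simultaneously for all $f,\kappa,\pi$ satisfying Assumptions 1 and 3 with the given constants.*

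*Suppose $|e|\le\sigma_j/8$ at the kept samples of stage $j$, for every $j$. Let $\xi$ be any disturbance added to the commands of the network, such that $\Delta_k=\sum_{i\le k}\gamma^{k-i}|\xi_i|\le\sigma_0/4$ for all $k$. Then, for every $r\in\mathcal R_T$ and every $t\ge1$,*
$$\|x_t-x_t^*\|\le G\Big(\frac{\sigma_J}4+\Delta_{t-1}\Big).\tag{9}$$

*Formula (2), applied to the kept samples, gives such a $\pi$. If $\|\cdot\|$ is the $\ell^\infty$ or $\ell^1$ norm, it is a ReLU network with $O(TM(d+q+m))$ neurons.*

*Proof.* We have $M(\sigma_{j-1})\le M(\sigma_j)/2$, so $\sum_jM(\sigma_j)\le2M$. This gives both counts.

By Lemma 2(b), each segment of stage $j$ provides an independent uniform signature of any given phase. Some signature is missed in that stage with probability at most
$$TM(\sigma_j)\exp\big(-n_j/M(\sigma_j)\big)\le\frac\beta{J+1}.$$
With probability at least $1-\beta$, all signatures therefore occur in all stages. This event depends only on the signals. Since the amplitudes increase, all dither preceding a sample of stage $j$ is bounded by $\sigma_j$, as Lemma 2(c) requires.

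The disturbed network loop has dither $v_k=e_k+\xi_k$. We prove by induction that
$$|v_k|\le\sigma_J/4+\Delta_k.\tag{10}$$
Assume this before time $k$, and put $s=\sigma_J/4+\gamma\Delta_{k-1}\le\sigma_0/2$, with $\Delta_{-1}=0$. Since $\gamma^i\Delta_{k-1-i}\le\Delta_{k-1}$, we have $\gamma^{i+1}|v_{k-1-i}|\le s$ for all $i$.

Let $\sigma_j$ be the smallest amplitude that is at least $2s$. Then $\sigma_j\le4s$, and $v$ is $\sigma_j$-tame at time $k$. Comparison with the kept sample of the same signature gives
$$|e_k|\le\sigma_j/8+\sigma_j/8\le s.$$
Adding $|\xi_k|$ proves (10). Assumption 3 and $\lambda\le\gamma$ now give (9).

Finally, (2) is $L$-Lipschitz and has zero error at the kept samples. Each distance needs $O(d+q)$ ReLU neurons, and each minimum of two numbers needs $O(1)$. □

**Remark 4.** Let $\varepsilon=G\sigma_J/4$ be the accuracy without disturbance. If the MPC trajectories keep a margin $\varepsilon$ from the state constraints, the network satisfies these constraints at all times. If $T\ge\tau\ln(8KG/\varepsilon)$, then
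$$M=\Psi_\lambda(32K)^m\,(8KG/\varepsilon)^{2q}.$$
The exponent of $1/\varepsilon$ is then twice the dimension of the reference, whatever the number of states.

### 3.5 Optimality Results

We first show that both $\Psi_\lambda$ and the logarithm in (6) are needed, however the data are distributed.

**Theorem 3.** *Let $m\ge1$, $\lambda\in(0,1)$ and $L\ge8$. There are a linear plant, a linear MPC law and a scenario satisfying Assumption 2 with $G=1$ and $\sigma_0=4$, with the following property.*

*Let $0<\varepsilon\le\frac14$, let $H$ be sufficiently large, and let $\nu$ be any probability measure. If*
$$\mathcal E_H(\pi)\le\varepsilon^2+A\int|\pi-\kappa|^2\,d\nu$$
*for every ReLU network satisfying Assumption 1, then*
$$A\ge\frac1{32}\,\Psi_\lambda(K/32)^m\,\log_2\frac1{2\varepsilon}.$$

*Proof.* Here $K=2L$. Take $x=(x^{(0)},\dots,x^{(\ell-1)})\in(\mathbb R^m)^\ell$ with the maximum norm, $x_0=0$, and
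$$f(x,u,r)=(u,\lambda x^{(0)},\dots,\lambda x^{(\ell-2)}).$$
Thus $x_t^{(i)}=\lambda^iu_{t-1-i}$. The MPC minimizing the sum of squares of the predicted states is $\kappa=0$, and Assumption 2 holds. The reference is the periodic signal $r_t=t\bmod\ell$.

Put $\Phi=\Psi_\lambda(K/32)^m$ and $I=\lfloor\log_2(1/(2\varepsilon))\rfloor+1$. Choose an integer $S\ge1$ with $4^{-S}\le1/(I\Phi)$, and let $H\ge9S\ell$.

*Step 1: a random trajectory.* Draw $\sigma$ uniformly from $\{1,\frac12,\dots,2^{1-I}\}$, so that $\sigma\ge2\varepsilon$. Independently, draw $V_0,\dots,V_{\ell-1}$ i.i.d. and uniform on $[\frac34,1]^m$. Set
$$\alpha_t=\sigma\min\big(1,2^{\lfloor t/\ell\rfloor-S}\big),\qquad u_t=\alpha_tV_{t\bmod\ell}.$$
Let $z_t=(x_t,r_t)$ be the resulting trajectory. The pairs $(z_t,u_t)$ are $\ell$-periodic from time $(S+1)\ell$ on.

*Step 2: a network that follows it.* We check that $z_t\mapsto u_t$ is $L$-Lipschitz. Points with different references are at distance at least 1. Now let $t<t'$ have the same reference. If $t\ge S\ell$, then $u_t=u_{t'}$. Otherwise $u_{t-1}=c\,u_{t'-1}$ with $0\le c\le\frac12$, so
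$$\operatorname{dist}(z_t,z_{t'})\ge\tfrac12|u_{t'-1}|\ge\tfrac3{16}\alpha_{t'}\ge|u_t-u_{t'}|/L.$$
Consequently, the ReLU network defined coordinatewise by
$$\pi(z)=\max_{t<(S+2)\ell}\big(u_t-L\operatorname{dist}(z,z_t)\big)_+$$
satisfies Assumption 1 and $\pi(z_t)=u_t$ for all $t$. Its closed loop has $\|x_t\|\ge3\sigma/4$ for $t>S\ell$. Hence $\mathcal E_H(\pi)\ge\sigma^2/2$.

*Step 3: its regression error.* Fix $z=(x,r)$. The term of index $t$ in $\pi(z)$ is at most $\alpha_t$, and it vanishes unless $\operatorname{dist}(z,z_t)<\alpha_t/L$. Since $\alpha_t/L\le\frac18$, the value of $r$ leaves at most one candidate $t$ in each period. The first period contributes at most $4^{-S}$ to $|\pi(z)|^2/\sigma^2$.

For $t\ge\ell$, a nonzero term requires $\alpha_t/4<|x^{(0)}|<2\alpha_t$, which holds for at most three values of $\sigma$. Given $\sigma$, the coordinates of $x_t$ are independent. Those of $x_t^{(i)}$ are uniform on intervals of length at least $\lambda^i\alpha_t/8$. The term is therefore nonzero with probability at most
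$$\frac3I\prod_{i<\ell}\min\Big(1,\frac{16}{L\lambda^i}\Big)^m=\frac3{I\Phi}.$$
The values of $(\alpha_t/\sigma)^2$ over the periods sum to at most $7/3$. Hence
$$\mathbb E\big[|\pi(z)|^2/\sigma^2\big]\le4^{-S}+\frac7{I\Phi}\le\frac8{I\Phi}.$$

Integrating against $\nu$, some realization satisfies $\int|\pi|^2d\nu\le8\sigma^2/(I\Phi)$. For this realization, the assumed inequality gives
$$\frac{\sigma^2}2\le\frac{\sigma^2}4+\frac{8A\sigma^2}{I\Phi}.$$
Thus $A\ge I\Phi/32$. □

**Remark 5.** Suppose the data mix clean runs with runs dithered uniformly at one fixed amplitude. In the construction, fix $\sigma=2^{-j}$, $S=\lceil mj/2\rceil$ and $H=9S\ell$. The network is at most $2^{-S}\sigma$ outside $\{0<|x^{(0)}|<2\sigma\}$, so its regression error is $O(\sigma^{2+m})$. Its closed-loop error is at least $\sigma^2/2$. The ratio is exponential in $H$, so a guarantee like that of [19] cannot hold for ReLU networks with a single amplitude.

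We finally turn to the amount of data. Fix $m,q,T,\lambda$ and $L\ge\frac12$. Consider all plants, of any finite dimension, with an $L$-Lipschitz MPC law satisfying Assumption 3 with $G=1$ and $\sigma_0=4$.

A *query* at $(x,r)$ returns $\kappa(x,r)$ and the map $f(x,\cdot,r)$. A deterministic procedure may choose its queries adaptively and anywhere. It then outputs any deterministic causal controller, possibly with memory. Let $n^*(\varepsilon)$ be the smallest number of queries with which some procedure guarantees
$$\sup_{r\in\mathcal R_T}\ \sup_t\|x_t-x_t^*\|\le\varepsilon$$
on the whole class.

Theorem 2 gives an upper bound on $n^*(\varepsilon)$: take $\sigma_J\in(2\varepsilon,4\varepsilon]$ and $\beta=\frac12$, and fix one successful realization of the signals. In that bound, $M\le\Psi_\lambda(32K)^mN_T(16K/\varepsilon)$.

**Theorem 4.** *Let $0<\varepsilon\le\frac1{16}$, $y=K/(16\varepsilon)$ and $d_0=\ell+\lceil\tau\ln(1/\varepsilon)\rceil$.*

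*(a) For every dwell time, $n^*(\varepsilon)\ge N_T(y)$.*

*(b) For $T=1$, with $M'=\Psi_\lambda(K/8)^mN_1(y)$,*
$$n^*(\varepsilon)\ge\frac{M'}{6\ell}-d_0-\lceil\ell\log_2M'\rceil .$$

*Proof.* Take $x=(a,c)\in(\mathbb R^q)^{d_0}\times(\mathbb R^m)^{d_0}$ with the maximum norm, and $x_0=0$. For any $L$-Lipschitz $g$ with values in $[-1,1]^m$, consider the plant
$$a^+=(r,\lambda a^{(0)},\dots,\lambda a^{(d_0-2)}),\qquad c^+=\big(u-g(x,r),\lambda c^{(0)},\dots,\lambda c^{(d_0-2)}\big).$$
The MPC minimizing the sum of squares of the predicted $c$ is $\kappa=g$. Assumption 3 holds, and every controller satisfies
$$\|x_{t+1}-x_{t+1}^*\|\ge|u_t-g(z_t)|.$$
Note also that $y\lambda^{d_0}\le1$.

Run a procedure with $n$ queries on the instance $g=0$, and let $Q$ be the set of queried points. It outputs the same controller for every $g$ that vanishes on $Q$. We construct such a $g$ on which this controller fails.

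*(a)* Put $h=1/(4y)=2\varepsilon/L$. Let $B$ be the number of integers $b\ge1$ with $y\lambda^{(b-1)T}>1$, and let $t=BT$.

Choose the set-point at time $t$ in a $2h$-separated subset of $[\frac12,1]^q$ with at least $y^q$ points. For $1\le b\le B$, choose the $b$-th previous one in a $2h\lambda^{-(b-1)T}$-separated subset of $[-\frac12,0]^q$ with at least $(y\lambda^{(b-1)T})^q$ points. This gives at least $N_T(y)$ values of $(a_t,r_t)$, pairwise at distance at least $2h$.

If $n<N_T(y)$, one of these values is at distance at least $h$ from the $(a,r)$-part of every query. Run the controller on that reference with $g=0$, up to time $t$. The point $z_t$ is at distance at least $h$ from $Q$, and at least $\frac12\ge h$ from $z_0,\dots,z_{t-1}$.

Set $g=0$ on $Q$ and on these earlier points. Set $g(z_t)=\pm2\varepsilon(1,\dots,1)$, with the sign chosen so that $|u_t-g(z_t)|\ge2\varepsilon$. These values are $L$-Lipschitz, so (2) extends them. The trajectory is unchanged up to time $t$, and the controller fails at time $t+1$.

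*(b)* Put $t_1=d_0+\lceil\ell\log_2M'\rceil$. For $0\le t\le t_1$, let
$$\alpha_t=4\varepsilon\gamma^{t_1-t},\qquad h_t=2\alpha_t/L=\gamma^{t_1-t}/y.$$
Run the controller with random set-points, replacing $g(z_t)$ in the plant by $\alpha_tW_t$. Suppose that
$$\operatorname{dist}\big(z_t,\;Q\cup\{z_0,\dots,z_{t-1}\}\big)\ge h_t\qquad\text{for all }t\le t_1.\tag{11}$$
Since $\alpha_t$ increases, the values $g(z_t)=\alpha_tW_t$ and $g|_Q=0$ are then $L$-Lipschitz. By (2), the run is a true closed-loop trajectory of an instance that vanishes on $Q$.

We bound the probability that (11) fails. Let $v_k=u_k-\alpha_kW_k$. The coordinates of $z_t$ are $r_t$ and, for $i<d_0$, the vectors $\lambda^ir_{t-1-i}$ and $\lambda^iv_{t-1-i}$. Reveal the variables in the order $r_0,v_0,r_1,v_1,\dots$. Given its predecessors, $r_k$ is uniform on $[-1,1]^q$, and $v_k$ is uniform on a cube of side $2\alpha_k$.

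Let $z'$ be a point of $Q$, or a point $z_s$ with $s<t$. The event $\operatorname{dist}(z_t,z')<h_t$ confines each variable appearing in $z_t$ to a cube whose center is determined by its predecessors. The bounds on the conditional probabilities can therefore be multiplied. For $t\ge d_0$, we use $h_t\le1/y$, and $\alpha_{t-1-i}\ge\alpha_t/2$ for $i<\ell$. The event then has probability at most
$$h_t^q\prod_{i<d_0}\min\Big(1,\frac1{y\lambda^i}\Big)^q\prod_{i<\ell}\min\Big(1,\frac8{K\lambda^i}\Big)^m\le\frac{\gamma^{t_1-t}}{M'}.$$
For $t<d_0$, the variable $r_t$ alone gives the bound $h_t^q\le\gamma^{t_1-t}\le\gamma^{d_0-t}/M'$.

Summing over $t$ and over at most $n+t_1$ points $z'$, we find that (11) fails with probability at most $4\ell(n+t_1)/M'$. Moreover, $\mathbb P(|v_{t_1}|\le\varepsilon)\le\frac14$.

If $n+t_1<M'/(6\ell)$, these two probabilities sum to less than 1. Some realization then satisfies both (11) and $|v_{t_1}|>\varepsilon$, and the controller fails on the corresponding instance. □

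**Remark 6.** Theorems 2 and 4, together with (3), determine the data requirement in three regimes. For $T=1$,
$$\ln n^*(\varepsilon)=\frac\tau2\Big(m\ln^2K+q\ln^2\frac K\varepsilon\Big)+O\Big(\ln\frac K\varepsilon\Big),$$
with a constant depending only on $\lambda,m,q$. For any fixed $T$ and $K$,
$$\ln n^*(\varepsilon)=\frac{q\tau}{2T}\ln^2\frac1\varepsilon+O\Big(\ln\frac1\varepsilon\Big).$$
Finally, if $K$ is fixed and $T$ is of order $\ln(1/\varepsilon)$ and at least $\tau\ln(16K/\varepsilon)$, then $n^*(\varepsilon)$ equals $\varepsilon^{-2q}$ up to logarithmic factors.

## 4 Conclusion

This paper studied when the regression error of a data-driven MPC controls its closed-loop behavior. Random set-points alone do not suffice, and neither does noise injection at one amplitude. Dither at all dyadic amplitudes suffices for every Lipschitz network, with an amplification factor that is nearly the smallest any offline distribution allows. The same data give a guarantee for all times and all set-point sequences, from a simulation whose length does not depend on the number of states.

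The results have limits. The stability assumptions concern the MPC and must be checked in each application; they are not verified here for the Van der Pol controller of [11]. The factor $\Psi_\lambda$ can be very large, although Theorem 3 shows that it cannot be avoided without further structure. Theorem 4 applies to deterministic procedures that access the plant through queries, so a design that exploits an explicit model may need less data. Finally, the network of Theorem 2 is constructed directly. It remains open whether gradient descent on a shallow network of comparable size reaches the required residuals.
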